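# A Levenberg–Marquardt Method That Learns Its Metric, with Complexity Polylogarithmic in the Ill-Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard complexity bounds for the Levenberg–Marquardt (LM) method refer to a metric chosen in advance, and they grow in proportion to the factor $\kappa$ by which that choice is wrong. We show that this dependence can be made polylogarithmic, with polynomial work and without convexity, by adding random trial steps and a metric update. Let $\kappa$ be a known upper bound on the curvature of the objective $f$ on a sublevel set, in $n$ reference coordinates. Let $D\succeq I$ be any constant metric that also bounds this curvature. Without knowing $D$, our method finds a point that is $\epsilon$-stationary with respect to $D$, with probability at least $9/10-\delta$. It uses $\tilde O(n^{5/2}f(x_0)\epsilon^{-2}+n^4)$ evaluations, where $\tilde O$ hides powers of logarithms, including $\log\kappa$. On a manifold, curvature and stationarity refer to the pullbacks of $f$. Convergence is linear under a Polyak–Łojasiewicz inequality in the unknown metric, and locally quadratic for zero-residual problems under the usual error bound and smoothness conditions.

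We also study deterministic methods. For one equation in three unknowns, they need $\Omega(\kappa^{1/8})$ evaluations for a task that our randomized scheme completes with polylogarithmically many. However, if every residual is convex or concave on $\mathbb R^n$, a rank-one update of the damping matrix loses only a constant factor and $O(n\log(2\kappa))$ iterations against a known metric.

## 1 Introduction

An optimization method on a manifold needs a metric to define gradients and to measure steps. The problem seldom dictates this metric, although a good choice can change the performance considerably [1, 17]. The same is true in Euclidean space, where choosing a constant metric amounts to an affine transformation of the variables.

In this paper, we study this choice for the nonlinear least-squares problem

$$\underset{x\in\mathcal M}{\text{minimize}}\quad f(x):=\tfrac12\|F(x)\|^2,\tag{1.1}$$

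where $\mathcal M$ is a smooth manifold and $F:\mathcal M\to\mathbb R^m$ is continuously differentiable.

The Levenberg–Marquardt (LM) method minimizes $\|F(x)+J(x)s\|^2+\lambda s^\top Bs$ in each iteration, where $J(x)$ is the Jacobian and $B\succ0$ represents the metric. The usual choices are the identity [14], the diagonal of $J^\top J$ [15], and a running maximum of that diagonal [18]. The undamped Newton method for nonsingular square systems is affine invariant [5], so it needs no such choice. With damping, or with a Jacobian that is not injective, the metric matters.

For a fixed metric the theory is well developed. It includes quadratic convergence under a local error bound [24], global complexity bounds [16, 19], and matching lower bounds for Gauss–Newton-type methods [25]. Adachi, Okuno and Takeda [2] proved global and local guarantees for a Riemannian LM method, which Baran and Bergmann [3] extended to robust formulations. At the end of [2], the authors ask for a theory of which affine transformation the method should use and how it relates to the Riemannian metric.

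We address the following form of that question. Suppose that an unknown matrix $D$ with $I\preceq D\preceq\kappa I$ bounds the Hessian of $f$ from above. A method that knows $D$ reaches $\|\nabla f\|_{D^{-1}}\le\epsilon$ in $O(f(x_0)\epsilon^{-2})$ iterations. In the metric $I$, the same analysis gives $O(\kappa f(x_0)\epsilon^{-2})$. *Can one method compete with all such metrics, at a cost that is only polylogarithmic in $\kappa$?*

### 1.1 Our contribution

Our results are the following.

1. **A method that learns its metric.** We supplement the LM step with Gaussian trial steps and an update of $B$. The method needs residuals, Jacobians, standard linear algebra and an upper bound $\kappa$.

2. **Guarantees without convexity.** These hold for every constant metric $D\succeq I$ that bounds the curvature of $f$ from above on a sublevel set (Definition 1).
   - With probability at least $9/10-\delta$, the method finds an $\epsilon$-stationary point with respect to $D$ in $\tilde O(n^{5/2}f(x_0)\epsilon^{-2}+n^4)$ evaluations (Theorem 1).
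   - Under a Polyak–Łojasiewicz inequality in the metric $D$, it converges linearly, again with polylogarithmic dependence on $\kappa$ (Theorem 2). For zero-residual problems with an error bound and a quadratic linearization error, the final convergence is quadratic (Theorem 3).

3. **The reach of deterministic rules.**
   - For one equation in three unknowns, every deterministic method needs $\Omega(\kappa^{1/8})$ evaluations for a task that takes nine LM steps in the right metric (Theorem 4). Our randomized scheme, applied to the residual itself, needs polylogarithmically many.
   - If each residual is convex or concave on $\mathbb R^n$, a deterministic rank-one rule loses only a constant factor and $O(n\log(2\kappa))$ iterations (Theorem 5).

The difficulty in the nonconvex case is that there may be no single good metric to learn. The Hessian of $Kx_1x_2$ is bounded above by both $\operatorname{diag}(1,K^2)$ and $\operatorname{diag}(K^2,1)$. Any metric dominated by both is far too small to bound that Hessian when $K$ is large.

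We therefore never ask $B$ to bound the curvature. We keep $B\preceq2D$ for all competing metrics $D$, and we enlarge $B$ only when the *trace* of a smoothed Hessian, measured in $B$, is large. When this trace is small, a Gaussian step does not increase $f$ much on average. Then either $f$ fluctuates and a random step decreases it, or $f$ is almost constant on the sample and most sample points are stationary. The global guarantee comes from these random steps, and the LM step supplies the local rate.

Let us compare our results with the closest earlier work.

- **Learning a preconditioner.** Multidimensional backtracking [11] competes with the best diagonal preconditioner within a factor $O(\sqrt n)$ for strongly convex functions. Online scaling [6] competes with the best preconditioner up to regret terms that are polynomial in the scale of the problem. For strongly convex functions, global analyses of BFGS [4, 9] also give such guarantees by affine invariance. Theorem 5 uses the potential function of Byrd and Nocedal [4]. We know of no earlier bound polylogarithmic in $\kappa$ for general smooth nonconvex objectives.
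- **Adapting a Gaussian.** Our update of $B$ resembles those of evolution strategies [7, 23] and of a second-order method for convex bandits [12]. Lee and Valiant [13] obtained cutting planes for star-convex functions by differentiating a truncated, Gaussian-smoothed objective with respect to the smoothing width, and we borrow this device. The determinant argument follows Khachiyan's rounding method [10]. The new ingredients are Lemmas 1, 2(b) and 5, which use only an upper bound on curvature.

### 1.2 Organization of the paper

Section 2 presents the method. Section 3 proves its global complexity, and Section 4 proves the linear and quadratic rates. Section 5 treats deterministic methods, and Section 6 concludes.

### 1.3 Notations and terminologies

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|s\|_D:=(s^\top Ds)^{1/2}$. Constants in $O(\cdot)$ are absolute.

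For each $x\in\mathcal M$ we are given a smooth map $R_x:\mathbb R^n\to\mathcal M$ with $R_x(0)=x$. On $\mathbb R^n$ we take $R_x(s)=x+s$. On a manifold, one can compose a retraction with a linear map from $\mathbb R^n$ onto $T_x\mathcal M$. The pullback of $f$ is $\hat f_x:=f\circ R_x$, and $J(x)$ is the Jacobian of $F\circ R_x$ at $0$.

We fix $x_0$ with $f(x_0)>0$ and put $\gamma_0:=\sqrt{f(x_0)}$ and $\bar f:=f(x_0)+\gamma_0^2$.

**Definition 1.** A symmetric matrix $D\succeq I$ is *admissible* if
$$s\mapsto\min\{\hat f_x(s),\bar f\}-\tfrac12\|s\|_D^2$$
is concave on $\mathbb R^n$ for every $x$ with $f(x)\le f(x_0)$.

For example, $D\succeq I$ is admissible if every $\nabla\hat f_x$ is $1$-Lipschitz from $\|\cdot\|_D$ to $\|\cdot\|_{D^{-1}}$. For $f$ of class $C^2$, it suffices that $\nabla^2\hat f_x(s)\preceq D$ wherever $\hat f_x(s)<\bar f$. This follows by composing $\hat f_x$ with smooth concave approximations of $\min\{\cdot,\bar f\}$ that have slope in $[0,1]$ and are constant above $\bar f$. The condition $D\succeq I$ only fixes the scale of the reference coordinates.

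**Definition 2.** A pair $(x,s)$ is *$(\epsilon,D)$-stationary* if $\|\nabla\hat f_x(s)\|_{D^{-1}}\le\epsilon$.

On $\mathbb R^n$ this means $\|\nabla f(x+s)\|_{D^{-1}}\le\epsilon$. On a manifold, if $\mathrm dR_x(s)$ is onto, it bounds the Riemannian gradient at $R_x(s)$ in the inner product that $D$ induces through $\mathrm dR_x(s)$.

If $D$ is admissible and $f(x)\le f(x_0)$, the step $-D^{-1}\nabla\hat f_x(0)$ decreases $f$ by at least $\frac12\|\nabla\hat f_x(0)\|^2_{D^{-1}}$. Since $f\ge0$, we have

$$\|\nabla\hat f_x(0)\|_{D^{-1}}^2\le2f(x).\tag{1.2}$$

## 2 Proposed Levenberg–Marquardt method

The only assumption needed for the global analysis is the following.

**Assumption 1.** A number $\kappa\ge1$ is known such that $\kappa I$ is admissible.

Given $\delta\in(0,1/2)$, we set

$$\Theta:=1+\ln\kappa,\qquad\bar p:=\frac{10^{-5}}{n\Theta},\qquad\theta:=\frac1{150^2\,n\Theta^2},\qquad\ell_k:=\ln\frac{4k^2}{\delta}.$$

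The sample sizes in iteration $k$ are $K_k:=\lceil\ell_k/\bar p\rceil$ and $N_k:=\lceil C_0n^2\Theta^2(n+\ell_k)\rceil$, where $C_0$ is the absolute constant fixed in Lemma 3. The numerical constants are not optimized.

> **Algorithm 1** (LM method with a learned metric)
>
> **Input:** $x_0$, $\kappa$, $\delta$. Set $x\leftarrow x_0$, $B\leftarrow I$, $\gamma\leftarrow\gamma_0$.
>
> **For** $k=1,2,\dots$:
>
> 1. While $\operatorname{tr}B^{-1}>5n$, set $B\leftarrow(nB+I)/(n+1)$.
> 2. Set $r\leftarrow\gamma/(2000\,n^{5/4})$ and $\eta\leftarrow450\,nr^2$.
> 3. Compute the LM step $s$ by (2.1). If $\hat f_x(s)\le\max\{f(x)/4,\ f(x)-\eta/100\}$, set $x\leftarrow R_x(s)$ and go to the next iteration.
> 4. Draw $K_k$ independent points $z$ from the law $\pi$ defined below. If one satisfies $\psi(z)\le-\eta/100$, set $x\leftarrow R_x(rB^{-1/2}z)$ and go to the next iteration.
> 5. Compute $\widehat H$ by (2.3) from $N_k$ fresh samples.
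> 6. If $\operatorname{tr}\widehat H\ge3n$, set $B\leftarrow B^{1/2}\big((1-\theta)I+\theta\widehat H\big)B^{1/2}$.
> 7. Otherwise, draw $\xi\sim\mathcal N(0,I)$, **output** the pair $(x,\ rB^{-1/2}\xi)$, and set $\gamma\leftarrow\gamma/2$.

The algorithm stops if $F(x)=0$. It declares failure if $B$ ceases to be positive definite. The iterations with $\gamma=\gamma_j:=2^{-j}\gamma_0$ form *phase $j$*, which ends with an output in Step 7. The values $f(x)$ never increase, and the work per iteration is polynomial in $m$, $n$, $\Theta$ and $\ell_k$.

### 2.1 Subproblem and trial steps

As in [2, 24], the damping parameter is proportional to the squared residual:

$$s:=\operatorname*{arg\,min}_{d\in\mathbb R^n}\ \|F(x)+J(x)d\|^2+\|F(x)\|^2\,\|d\|_B^2.\tag{2.1}$$

Only Theorem 3 uses this particular choice.

The trial steps are written in coordinates in which $B$ is a multiple of the identity. In the current iteration, let

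$$\psi(z):=\hat f_x(rB^{-1/2}z)-f(x),\qquad h(z):=[\psi(z)/\eta],\qquad[t]:=\max\{-1,\min\{t,1\}\}.$$

Throughout, $\xi\sim\mathcal N(0,I)$, and $\tau$ is uniform on $[0,\Theta]$ and independent of $\xi$. The law $\pi$ is the equal mixture of the laws of $\xi$ and $e^{-\tau}\xi$.

### 2.2 How to update the metric

The matrix

$$H:=100\,n\Theta\;\mathbb E\big[h(e^{-\tau}\xi)\,(\xi\xi^\top-I)\big]\tag{2.2}$$

is a weighted average, over scales, of the Hessians of Gaussian smoothings of $h$. We estimate it from independent copies $(\tau_i,\xi_i)$ by

$$\widehat H:=\frac{100\,n\Theta}{N_k}\sum_{i=1}^{N_k}h(e^{-\tau_i}\xi_i)\,(\xi_i\xi_i^\top-I).\tag{2.3}$$

Since $|h|\le1$, the error of this estimate does not depend on how steep $f$ is. The parameter $\kappa$ enters only through the number $\Theta$ of scales.

## 3 Analysis on global convergence and iteration complexity

The analysis has three steps.

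1. We show that, when random steps rarely succeed, $H$ is approximately bounded above by every admissible metric.
2. We bound the number of metric updates.
3. We show that the output of a phase is likely to be stationary.

Probabilities that concern one iteration are conditional on the past. For an admissible $D$, put $\widetilde D:=B^{-1/2}DB^{-1/2}$. Since $\eta\le\gamma_0^2$, we have $f(x)+\eta\le\bar f$. A minimum of concave functions is concave, so

$$z\mapsto\min\{\psi(z),\eta\}-\tfrac{r^2}{2}z^\top\widetilde Dz\quad\text{is concave.}\tag{3.1}$$

In particular, whenever $\psi(z)<\eta$,

$$\min\{\psi(z+\zeta),\eta\}\le\psi(z)+\nabla\psi(z)^\top\zeta+\tfrac{r^2}2\zeta^\top\widetilde D\zeta\qquad\text{for all }\zeta.\tag{3.2}$$

We denote the success probability of one trial step by
$$p:=\mathbb P_{z\sim\pi}\big(\psi(z)\le-\eta/100\big).$$

### 3.1 The learned metric

Truncation from below destroys concavity. The first lemma shows that the damage is controlled by the *probability* of truncation, however deep the truncated values are.

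**Lemma 1.** Let $a\ge0$, and let $u:\mathbb R\to(-\infty,1]$ be such that $u(t)-at^2/2$ is concave. For $t\sim\mathcal N(0,1)$,
$$\mathbb E\big[[u(t)]\,(t^2-1)\big]\le9a+7\,\mathbb P\big(u(t)\le-\tfrac12\big).$$

*Proof.* Let $c(t):=u(t)-at^2/2\le1$ and $q:=\mathbb P(c(t)<-1)$. Write $\varphi$ for the standard normal density. We first show that

$$\mathbb E\big[[c(t)]\,(t^2-1)\big]\le7q.\tag{3.3}$$

Since $\mathbb E|t^2-1|=4\varphi(1)<1$, this holds if $q\ge1/7$.

Suppose that $q<1/7$. As $\mathbb P(t>1)>1/7$, the interval $\mathcal I:=\{c\ge-1\}$ has endpoints $\alpha<-1$ and $\beta>1$. If both are infinite, $c$ is concave and bounded, hence constant, and (3.3) holds.

Otherwise, let $b:=\min\{-\alpha,\beta\}$, and let $d$ be a supergradient of $c$ at $0$. From $-1\le c(\pm b)\le1\pm db$ we get $|d|\le2/b$. The function $[c]$ is constant outside $\mathcal I$ and equals $c$ on $\mathcal I$, where $(c'(t)-d)t\le0$ almost everywhere. Integration by parts gives

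$$\mathbb E\big[[c(t)](t^2-1)\big]=\int_{\mathcal I}c'(t)\,t\varphi(t)\,dt\le d\,\big(\varphi(\alpha)-\varphi(\beta)\big)\le\frac{2\varphi(b)}b.$$

For $b\ge1$, the Mills ratio bound gives $q\ge\mathbb P(t>b)\ge\varphi(b)/(2b)$. This proves (3.3).

Next, $0\le[u]-[c]\le at^2/2$. Replacing $[c]$ by $[u]$ therefore increases the left side of (3.3) by at most $\frac a2\mathbb Et^4=\frac{3a}2$. Finally,
$$q\le\mathbb P(u(t)\le-\tfrac12)+\mathbb P(at^2>1)\le\mathbb P(u(t)\le-\tfrac12)+a.$$
Combining these bounds proves the lemma. ∎

**Lemma 2.** Define $U(\rho):=\mathbb E\,h(e^{-\rho}\xi)$ for $\rho\ge0$.

(a) We have $\operatorname{tr}H=100n\,(U(0)-U(\Theta))$ and $\|H\|_{\rm F}\le100\sqrt2\,n\Theta$.

(b) If $p\le\bar p$, then $H\preceq\widetilde D+I/4$ for every admissible $D$.

*Proof.* (a) Differentiating the Gaussian density with respect to its width gives
$$U'(\rho)=-\mathbb E\big[h(e^{-\rho}\xi)(\|\xi\|^2-n)\big].$$
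Integration over $[0,\Theta]$ yields the trace formula.

For symmetric $E$ with $\|E\|_{\rm F}=1$, we have $\mathbb E(\xi^\top E\xi-\operatorname{tr}E)^2=2$. The Cauchy–Schwarz inequality and $|h|\le1$ give $\operatorname{tr}(EH)\le100\sqrt2\,n\Theta$, which is the norm bound.

(b) Fix a unit vector $v$ and write $\xi=\xi_\perp+tv$ with $\xi_\perp\perp v$. Conditionally on $\tau$ and $\xi_\perp$, (3.1) allows us to apply Lemma 1 with

$$u(t)=\eta^{-1}\min\{\psi(e^{-\tau}(\xi_\perp+tv)),\eta\},\qquad a=e^{-2\tau}r^2\,v^\top\widetilde Dv/\eta.$$

We have $\mathbb Ee^{-2\tau}\le1/(2\Theta)$ and $\mathbb P(\psi(e^{-\tau}\xi)\le-\eta/2)\le2\bar p$. Taking expectations and using $\eta=450nr^2$, we obtain

$$v^\top Hv\le100n\Theta\Big(\frac{9r^2}{2\Theta\eta}\,v^\top\widetilde Dv+14\bar p\Big)=v^\top\widetilde Dv+0.014.\qquad∎$$

We call an iteration *reliable* if it either does not reach Step 5, or reaches it with $p\le\bar p$ and $\|\widehat H-H\|\le1/4$. Let $\mathcal E$ be the event that all iterations are reliable. This event does not refer to any particular $D$.

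**Lemma 3.** If $C_0$ is a sufficiently large absolute constant, then $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* If $p>\bar p$, all trials in Step 4 fail with probability at most $e^{-\bar pK_k}\le e^{-\ell_k}$.

For a unit vector $v$, the variables $h(e^{-\tau_i}\xi_i)((v^\top\xi_i)^2-1)$ are independent and subexponential, with norm bounded by an absolute constant. We apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^n$ points [21, Sections 2.8 and 4.4]. It gives

$$\mathbb P\big(\|\widehat H-H\|>\tfrac14\big)\le2\cdot9^n\exp\big(-cN_k/(n\Theta)^2\big)$$

with an absolute $c>0$. For large $C_0$ this is at most $e^{-\ell_k}$. The claim follows from $\sum_k2e^{-\ell_k}\le\delta$. ∎

**Lemma 4.** Suppose that Assumption 1 holds. As long as all iterations are reliable, $0\prec B\preceq2D$ for every admissible $D$. Moreover, the update in Step 6 is made at most $150^2n\Theta^3$ times, and the update in Step 1 at most $n\Theta/\ln2$ times.

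*Proof.* Initially $B=I\preceq D$. We show that both updates preserve $0\prec B\preceq2D$ and increase $\det B$.

The update in Step 1 is a convex combination of $B$ and $I$, so it preserves the inequalities. It multiplies $\det B$ by

$$\Big(\frac n{n+1}\Big)^n\det\big(I+B^{-1}/n\big)\ge\frac{1+\operatorname{tr}B^{-1}/n}{e}>2.$$

Consider Step 6. The inequality $B\preceq2D$ means $I\preceq2\widetilde D$. By Lemma 2(b) and reliability,
$$\widehat H\preceq\widetilde D+I/2\preceq2\widetilde D.$$
Hence $(1-\theta)I+\theta\widehat H\preceq2\widetilde D$, and the new matrix again satisfies $B\preceq2D$.

By Lemma 2(a),
$$\|\widehat H-I\|_{\rm F}\le100\sqrt2\,n\Theta+\tfrac54\sqrt n\le150n\Theta.$$
Thus $\|\theta(\widehat H-I)\|\le1/2$, and the new matrix is positive definite. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we see that $\ln\det B$ increases by at least

$$\theta\operatorname{tr}(\widehat H-I)-\theta^2\|\widehat H-I\|_{\rm F}^2\ge2n\theta-n\theta=\frac1{150^2\Theta^2}.$$

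Finally, the choice $D=\kappa I$ shows that $\ln\det B\le n\ln(2\kappa)\le n\Theta$ throughout. This gives both counts. ∎

### 3.2 Global convergence

The next lemma turns a small trace into stationarity in all admissible metrics, although none of them is known to the algorithm.

**Lemma 5.** Suppose that Assumption 1 holds, that all iterations up to and including the current one are reliable, and that the current one reaches Step 7. For each admissible $D$, the output $(x,s)$ satisfies, with probability at least $9/10$,

$$\|\nabla\hat f_x(s)\|_{D^{-1}}\le\gamma\qquad\text{and}\qquad|\hat f_x(s)-f(x)|<\eta.$$

*Proof.* We first show that $|\psi(\xi)|<\eta$ with high probability.

Apply (3.2) at $z=0$ with the admissible matrix $\kappa I$. Since $[\cdot]$ is nondecreasing and $1$-Lipschitz,

$$h(\zeta)\le\big[\nabla\psi(0)^\top\zeta/\eta\big]+\frac{\kappa r^2}{2\eta}\,\zeta^\top B^{-1}\zeta.$$

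The first term is odd in $\zeta$, and $\operatorname{tr}B^{-1}\le5n$ by Step 1. Taking $\zeta=e^{-\Theta}\xi$ gives
$$U(\Theta)\le\kappa e^{-2\Theta}/180<0.001.$$

Since $\operatorname{tr}\widehat H<3n$, reliability gives $\operatorname{tr}H<3.25n$. By Lemma 2(a), $U(0)<0.0335$. Moreover,

$$h\ge\mathbf 1\{\psi\ge\eta\}-0.01-\mathbf 1\{\psi\le-\eta/100\},$$

and $\mathbb P(\psi(\xi)\le-\eta/100)\le2\bar p\le2\cdot10^{-5}$. Consequently,

$$\mathbb P\big(\psi(\xi)\ge\eta\big)<0.044,\qquad\mathbb P\big(\psi(\xi)\le-\eta\big)\le2\cdot10^{-5}.\tag{3.4}$$

For $s=rB^{-1/2}z$ we have $\|\nabla\psi(z)\|_{\widetilde D^{-1}}=r\|\nabla\hat f_x(s)\|_{D^{-1}}$. It therefore remains to bound the probability that $\xi$ lies in

$$\mathcal Z:=\big\{z:\ |\psi(z)|<\eta,\ \ \|\nabla\psi(z)\|_{\widetilde D^{-1}}>r\gamma\big\}.$$

Let $\xi'$ be an independent copy of $\xi$, and put
$$\zeta:=\widetilde D^{-1/2}\xi'/(2n^{1/4}).$$
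This auxiliary step depends on $D$ and is used only in the proof.

For fixed $z\in\mathcal Z$, the variable $\nabla\psi(z)^\top\zeta$ is a centered Gaussian with standard deviation larger than $r\gamma/(2n^{1/4})=1000nr^2$. It is below $-1000nr^2$ with probability at least $0.158$. By Markov's inequality, $\|\xi'\|^2\le20n$ with probability at least $0.95$. Both events occur with probability at least $1/10$, and then (3.2) gives

$$\min\{\psi(z+\zeta),\eta\}\le\eta-1000nr^2+2.5\sqrt n\,r^2\le-\eta.$$

Hence

$$\mathbb P(\xi\in\mathcal Z)\le10\,\mathbb P\big(\psi(\xi+\zeta)\le-\eta\big).\tag{3.5}$$

By Lemma 4, $\widetilde D\succeq I/2$. Thus $\xi+\zeta\sim\mathcal N(0,I+C)$, where the eigenvalues $c_i$ of $C$ lie in $[0,1/(2\sqrt n)]$. Under $\mathcal N(0,I)$, the likelihood ratio of these two Gaussians has second moment

$$\prod_i(1-c_i^2)^{-1/2}\le\Big(1-\frac1{4n}\Big)^{-n/2}\le\sqrt{4/3}<1.16.$$

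The Cauchy–Schwarz inequality, (3.4) and (3.5) now yield
$$\mathbb P(\xi\in\mathcal Z)\le10\,(1.16\cdot2\cdot10^{-5})^{1/2}<0.05.$$
Together with (3.4), the total failure probability is less than $1/10$. ∎

### 3.3 Iteration complexity

**Theorem 1.** Suppose that Assumption 1 holds. Let $0<\epsilon\le\sqrt{f(x_0)}$, and put

$$j:=\lceil\log_2(\gamma_0/\epsilon)\rceil,\qquad\ell:=\ln\frac{2n\Theta f(x_0)}{\delta\epsilon^2}.$$

Run Algorithm 1 until phase $j$ ends or $f(x)\le\epsilon^2/2$. Return the output of phase $j$ in the first case and $(x,0)$ in the second.

(a) With probability at least $1-\delta$, the run uses $O(n^{3/2}f(x_0)\epsilon^{-2}+n\Theta^3)$ Jacobian evaluations and

$$O\Big(\ell\,n^{5/2}\,\Theta\,\frac{f(x_0)}{\epsilon^2}+\ell^2n^4\Theta^5\Big)$$

residual evaluations.

(b) For each admissible $D$, with probability at least $9/10-\delta$, the bounds in (a) hold and the returned pair is $(\epsilon,D)$-stationary.

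*Proof.* (a) We work on $\mathcal E$. During the run, $\gamma\ge\gamma_j>\epsilon/2$. Every iteration belongs to at least one of four classes.

- It decreases $f$ by at least $\eta/100$. There are $O(n^{3/2}f(x_0)\epsilon^{-2})$ such iterations, because $\eta$ is a constant multiple of $\gamma^2n^{-3/2}$.
- It divides $f$ by at least $4$. There are at most $j+1$ of these before $f(x)\le\epsilon^2/2$.
- It updates $B$ in Step 6. By Lemma 4, there are $O(n\Theta^3)$ of these.
- It ends a phase. There are at most $j+1$ of these.

It follows that $\ell_k=O(\ell)$ throughout the run, and also $j+1=O(\ell)$. Each iteration uses one Jacobian, and Steps 3 and 4 use $O(n\Theta\ell)$ residuals. Only the last two classes reach Step 5, which uses $O(n^2\Theta^2(n+\ell))$ residuals. Summing these costs and applying Lemma 3 proves (a).

(b) If $f(x)\le\epsilon^2/2$, the pair $(x,0)$ is $(\epsilon,D)$-stationary by (1.2). Otherwise, the output is drawn after the reliability of the iterations so far has been determined, so Lemma 5 applies with $\gamma_j\le\epsilon$. The probability that $\mathcal E$ holds and the output is not stationary is therefore at most $1/10$. ∎

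**Remark 1.** If Step 7 outputs $O(\log(1/\delta))$ independent samples, then at least one of the returned pairs is $(\epsilon,D)$-stationary with probability at least $1-2\delta$.

**Remark 2.** Lemmas 1–5 use neither the least-squares form of $f$ nor $f\ge0$. Let $f$ be any $C^1$ objective, take any $\gamma_0>0$ with $\bar f:=f(x_0)+\gamma_0^2$, and omit Step 3. Suppose that Assumption 1 holds, $\epsilon\le\gamma_0$ and $\Delta\ge\gamma_0^2$. Run the method until phase $j$ ends or $f$ has decreased by more than $\Delta$. The same proof gives the bound on function values in Theorem 1(a), with $\Delta$ in place of $f(x_0)$. For each admissible $D$, with probability at least $9/10-\delta$, the run achieves that decrease or outputs an $(\epsilon,D)$-stationary pair.

## 4 Analysis on linear and local convergence

We now show that the same algorithm takes advantage of regularity, without knowing its constants. Let $f^*:=\inf f$.

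### 4.1 Linear convergence

The following assumption allows nonzero residuals and nonisolated minimizers.

**Assumption 2.** There are an admissible $D$ and $\mu\in(0,1]$ such that
$$\|\nabla\hat f_x(s)\|_{D^{-1}}^2\ge2\mu\,\big(\hat f_x(s)-f^*\big)$$
whenever $f(x)\le f(x_0)$ and $\hat f_x(s)<\bar f$.

On $\mathbb R^n$, this is the Polyak–Łojasiewicz inequality on a sublevel set, and $1/\mu$ is the condition number in the unknown metric.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. For $0<\epsilon<f(x_0)$, put

$$j:=\Big\lceil\log_4\frac{f(x_0)}{\mu\epsilon}\Big\rceil,\qquad\ell:=\ln\frac{2n\Theta j}{\mu\delta}.$$

On the event $\mathcal E$, which has probability at least $1-\delta$, Algorithm 1 reaches $f(x)-f^*\le\epsilon$ within

$$O\Big(\ell\,j\,\Big(\frac{n^{5/2}\Theta}{\mu}+n^3\Theta^2\Big)+\ell\,n^4\Theta^5\Big)$$

evaluations.

*Proof.* Consider the end of phase $i$. By Lemma 5, some $s$ satisfies $\|\nabla\hat f_x(s)\|_{D^{-1}}\le\gamma_i$ and $|\hat f_x(s)-f(x)|<\eta$. For this $s$, Assumption 2 gives

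$$f(x)-f^*\le\eta+\frac{\gamma_i^2}{2\mu}\le\frac{\gamma_i^2}{\mu}.$$

Hence phase $i+1$ contains $O(n^{3/2}/\mu)$ iterations that decrease $f$ by at least $\eta/100$. The same holds for phase $0$, since $f(x_0)=\gamma_0^2$.

The target is reached by the end of phase $j$, because $\gamma_j^2/\mu\le\epsilon$. Before that, at most $j$ iterations divide $f$ by $4$. By Lemma 4, the total number of iterations is $O(jn^{3/2}/\mu+n\Theta^3)$, so $\ell_k=O(\ell)$. Summing the costs as in Theorem 1 proves the bound. ∎

### 4.2 Quadratic convergence for zero-residual cases

We use smoothness and error-bound conditions of the type considered in [2, 24]. Their constants may be very poor.

**Assumption 3.** There are $b,\sigma,\Lambda>0$ such that, whenever $\|F(x)\|\le b$:

(a) $\|F(R_x(d))-F(x)-J(x)d\|\le\frac\Lambda2\|d\|^2$ for all $d$;

(b) some $d$ satisfies $F(R_x(d))=0$ and $\sigma\|d\|\le\|F(x)\|$.

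**Theorem 3.** Suppose that Assumptions 1 and 3 hold, and put

$$c^2:=\frac{\Lambda^2}{4\sigma^4}+\frac{2\kappa}{\sigma^2},\qquad C_*:=c+\tfrac52n\Lambda c^2,\qquad b_*:=\min\Big\{b,\frac1{2C_*}\Big\}.$$

On $\mathcal E$, once $\|F(x)\|\le b_*$, every iteration accepts the LM step, and the new point satisfies $\|F(x^+)\|\le C_*\|F(x)\|^2$.

*Proof.* By Step 1 and Lemma 4, $I/(5n)\preceq B\preceq2\kappa I$. We compare the minimizer $s$ in (2.1) with the vector $d$ of Assumption 3(b). Writing $F=F(x)$ and $J=J(x)$, we obtain

$$\|F+Js\|^2+\|F\|^2\|s\|_B^2\le\frac{\Lambda^2}4\|d\|^4+2\kappa\|F\|^2\|d\|^2\le c^2\|F\|^4.$$

Thus $\|F+Js\|\le c\|F\|^2$ and $\|s\|^2\le5nc^2\|F\|^2$. Assumption 3(a) gives
$$\|F(R_x(s))\|\le C_*\|F\|^2\le\|F\|/2.$$
Step 3 therefore accepts $s$, and the argument applies again at the new point. ∎

If Assumption 2 also holds and $f^*=0$, Theorem 2 bounds the cost of reaching $\|F(x)\|\le b_*$. The constants $\kappa$, $\Lambda$, $\sigma$ and $b$ enter that cost only through logarithms. Afterwards, $O(\log\log(1/\epsilon))$ evaluations give $\|F(x)\|\le\epsilon$ as $\epsilon\to0$.

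## 5 Analysis of deterministic methods

In this section $\mathcal M=\mathbb R^n$. We measure the nonlinearity of $F$ itself, as is customary for LM methods [19]. A matrix $D\succ0$ *bounds the curvature of $F$* if

$$\|F(x+s)-F(x)-J(x)s\|\le\tfrac12\|s\|_D^2\qquad\text{for all }x,s.\tag{5.1}$$

### 5.1 A lower bound for general residuals

We use two published results.

- **Hollender and Zampetakis [8].** There is $c_0>0$ such that, for small $\epsilon$, every deterministic algorithm needs at least $c_0/\epsilon$ queries of $(\phi,\nabla\phi)$ to find a point with $\|\nabla\phi\|\le\epsilon$, for some $\phi:\mathbb R^2\to[0,1]$ with $1$-Lipschitz gradient.
- **Wells [22].** Finitely many values $\phi_i$ and gradients $g_i$, given at points $x_i$ of a Hilbert space, are interpolated by a function with $1$-Lipschitz gradient if, for all $i,l$,

$$\phi_l-\phi_i-\tfrac12\langle g_i+g_l,x_l-x_i\rangle+\tfrac14\|g_l-g_i\|^2\le\tfrac14\|x_l-x_i\|^2.\tag{5.2}$$

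**Theorem 4.** There is an absolute constant $C$ with the following property. Let $T\ge1$, and consider any deterministic algorithm that queries $F$ and $\nabla F$ and is told $\kappa:=CT^8$. Then there are $F:\mathbb R^3\to\mathbb R$ and a matrix $D$ with $I\preceq D\preceq\kappa I$ such that $D$ bounds the curvature of $F$, and each of the first $T$ query points satisfies

$$1\le F(x)\le2,\qquad\|\nabla F(x)\|_{D^{-1}}\ge\tfrac12.$$

*Proof.* Run the algorithm on functions that ignore the third coordinate. Rescaling the first result gives such a function $\phi:\mathbb R^3\to[1,2]$ whose gradient is $L$-Lipschitz, with $1\le L=O(T^2)$, and whose gradients $g_i$ at the queries $x_1,\dots,x_T$ satisfy $\|g_i\|\ge1$.

Let $\beta:=1/(4T^2)$, and let $\nu$ be uniform on the unit sphere of $\mathbb R^3$. For each unit vector $e$, the variable $\nu^\top e$ is uniform on $[-1,1]$. Hence $\nu_3\ge1/2$ has probability $1/4$. The condition

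$$|\nu^\top(x_l-x_i)|\ge\beta\|x_l-x_i\|\qquad\text{for all }i,l$$

fails with probability at most $T^2\beta/2=1/8$. Fix $\nu$ satisfying both conditions, and put
$$D:=I+(2L/\beta)^2\nu\nu^\top.$$
Then $I\preceq D\preceq CT^8I$ for a suitable absolute $C$.

We verify (5.2) for the inner product given by $D$, in which gradients are measured by $\|\cdot\|_{D^{-1}}\le\|\cdot\|$. With $d:=x_l-x_i$, the left side is at most

$$\tfrac L2\|d\|^2+\tfrac{L^2}4\|d\|^2\le L^2\|d\|^2\le\tfrac14\|d\|_D^2.$$

Wells' theorem gives an interpolant $F$ satisfying (5.1). The algorithm receives the same answers on $F$ as on $\phi$, so it makes the same queries. Finally, $g_i$ has zero third coordinate, and therefore

$$\|g_i\|_{D^{-1}}^2\ge\|g_i\|^2-(\nu^\top g_i)^2\ge\nu_3^2\|g_i\|^2\ge\tfrac14.\qquad∎$$

Consider the task of finding $x$ with $F(x)<1$ or $\|\nabla F(x)\|_{D^{-1}}<1/2$, given $F(x_0)\le2$. By Theorem 4, it requires $\Omega(\kappa^{1/8})$ deterministic evaluations. This covers every deterministic rule for choosing the scaling, including those of [15, 18].

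If $D$ is known, let $g=\nabla F(x)$. Until the task is complete, $-D^{-1}g/(4\|g\|_{D^{-1}}^2)$ is an LM step for a suitable damping parameter, and it decreases $F$ by at least $1/8$. Nine steps therefore suffice.

If $D$ is unknown, apply Remark 2 to the objective $F$ with $\gamma_0=\epsilon=1/4$ and $\Delta=1$. It completes the task with probability at least $9/10-\delta$, using a number of evaluations polynomial in $\log\kappa$ and $\log(1/\delta)$. This separation concerns the merit function $F$ of a single equation, rather than $F^2/2$.

### 5.2 A constant-factor guarantee for convex or concave residuals

Suppose now that each $F_i$ is either convex or concave. Squared-distance residuals and real phase retrieval are examples, and $f$ is generally nonconvex. We use Nesterov's model [19],

$$m_B(x):=\min_s\Big\{\|F(x)+J(x)s\|+\tfrac12\|s\|_B^2\Big\}.\tag{5.3}$$

Its minimizer is an LM step whose damping parameter solves a scalar equation. If $D$ bounds the curvature of $F$, the step for the metric $D$ reduces the residual norm to at most $m_D(x)$.

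The following rule is a rank-one version of the familiar one that halves the damping after a success and doubles it after a failure.

> **Algorithm 2** (deterministic metric update)
>
> Set $x\leftarrow x_0$ and $B\leftarrow I$. Repeat:
>
> 1. Compute the minimizer $s$ in (5.3). If $s=0$, stop, since $x$ is stationary for $f$.
> 2. If $\|F(x+s)\|\le m_B(x)$, put $g:=Bs$, and set $x\leftarrow x+s$ and $B\leftarrow B-\dfrac{gg^\top}{2\,g^\top B^{-1}g}$.
> 3. Otherwise, put $e:=F(x+s)-F(x)-J(x)s$ and $y:=(J(x+s)-J(x))^\top e/\|e\|$, and set $B\leftarrow B+\dfrac{yy^\top}{y^\top B^{-1}y}$.

**Theorem 5.** Suppose that each $F_i$ is convex or concave on $\mathbb R^n$, and that $D$ bounds the curvature of $F$ with $I\preceq D\preceq\kappa I$. Neither $D$ nor $\kappa$ need be known.

(a) Among the first $k$ completed iterations of Algorithm 2, at least $(k-2n\ln(24\kappa))/3$ produce a point $x^+$ with $\|F(x^+)\|\le m_{60D}(x)$. No iteration increases $\|F\|$.

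(b) If, in addition, $J(x)D^{-1}J(x)^\top\succeq\sigma^2I$ whenever $f(x)\le f(x_0)$, where $\sigma>0$, then for $0<\epsilon\le\sigma^2/4$ the algorithm reaches $\|F(x)\|\le\epsilon$ within

$$O\Big(\frac{\|F(x_0)\|}{\sigma^2}+n\ln(2\kappa)+\log\log\frac{\sigma^2}{\epsilon}\Big)$$

iterations.

*Proof.* (a) Monotonicity follows from $m_B(x)\le\|F(x)\|$. We use the potential of [4],

$$V(B):=\operatorname{tr}\big((24D)^{-1}B\big)-\ln\det\big((24D)^{-1}B\big)-n\ge0,$$

which satisfies $V(I)\le n\ln(24\kappa)$. Step 2 halves $\det B$ and Step 3 doubles it, and both preserve $B\succ0$.

In Step 3, rejection implies $\|e\|>\frac12\|s\|_B^2$. The entries $e_i$ are nonnegative for convex $F_i$ and nonpositive for concave $F_i$. Hence $\phi:=e^\top F/\|e\|$ is convex, and its linearization error from $x$ to $x+s$ equals $\|e\|$. By convexity and (5.1), the standard inequalities for smooth convex functions [20, Theorem 2.1.5] give

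$$y^\top s\ge\|e\|,\qquad\|y\|_{D^{-1}}^2\le2\|e\|.$$

By the Cauchy–Schwarz inequality,
$$\|y\|_{B^{-1}}^2\ge\frac{\|e\|^2}{\|s\|_B^2}>\frac{\|e\|}2\ge\frac14\|y\|_{D^{-1}}^2.$$
Thus $V$ changes by at most $\frac16-\ln2\le-\frac12$.

In Step 2, put $\omega:=\|g\|_{D^{-1}}^2/\|g\|_{B^{-1}}^2$. Then $V$ changes by $\ln2-\omega/48$. This is at most $-\frac12$ if $\omega>60$, and at most $0.7$ in any case.

Call an iteration *good* if it performs Step 2 with $\omega\le60$. If $G$ of the first $k$ iterations are good, then
$$0\le V(I)+0.7G-(k-G)/2,$$
and so $k\le3G+2n\ln(24\kappa)$.

It remains to show that a good iteration satisfies the stated inequality. By minimax duality,

$$m_B(x)=\max_{\|u\|\le1}\Big\{u^\top F(x)-\tfrac12\|J(x)^\top u\|_{B^{-1}}^2\Big\},\tag{5.4}$$

and a maximizer satisfies $J(x)^\top u=-Bs=-g$. Inserting this $u$ into the corresponding formula for $60D$, we obtain

$$m_{60D}(x)\ge u^\top F(x)-\tfrac1{120}\|g\|_{D^{-1}}^2\ge u^\top F(x)-\tfrac12\|g\|_{B^{-1}}^2=m_B(x)\ge\|F(x^+)\|.$$

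(b) Under the additional assumption, the algorithm can stop only at a zero of $F$. By (5.4),
$$m_{60D}(x)\le\max_{0\le t\le1}\big\{t\|F(x)\|-\sigma^2t^2/120\big\}.$$
A good iteration therefore decreases $\|F\|$ by at least $\sigma^2/120$ while $\|F\|\ge\sigma^2/60$. Below that level, it gives $\|F(x^+)\|\le30\|F(x)\|^2/\sigma^2$. Hence $O(\|F(x_0)\|/\sigma^2+\log\log(\sigma^2/\epsilon))$ good iterations suffice, and (a) completes the proof. ∎

Apart from the constant factor and the term $n\ln(2\kappa)$, part (b) is the bound obtained in [19] for a known metric.

## 6 Conclusion

We have shown that a randomized LM method competes with every admissible constant metric on nonconvex problems. The price is polynomial in the dimension and polylogarithmic in the ill-scaling. Deterministic methods cannot achieve the analogous guarantee for a general single equation. They can achieve it, with only a constant-factor loss and $O(n\log(2\kappa))$ extra iterations, when the residuals are convex or concave.

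Several questions remain. We do not know whether the factor $n^{5/2}$ in Theorem 1 can be removed by making more use of the Jacobian. Theorem 1 uses the curvature of $f$, which includes $J^\top J$, whereas Theorem 5 uses only the curvature of $F$. A polynomial-time guarantee of the latter kind for general systems is open, as is competition with metrics that vary freely from point to point. The constants in Algorithm 1 were chosen for the proofs, and we have not tested either algorithm numerically.
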